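# Multi-step ahead bootstrap prediction for non-parametric autoregressions: a short proof of consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Politis and Wu (2023) showed that the forward bootstrap consistently estimates the multi-step ahead predictive distribution of a non-parametric autoregression. We give a short, self-contained proof. One martingale estimate controls the local constant estimators and their residuals, and a coupling then handles every prediction horizon. Fitted and predictive residuals are covered by the same argument. No ergodic theory or mixing inequality is used, and the convergence obtained is uniform on the whole real line.

## 1 Introduction

Non-linear autoregressions describe time series whose level and volatility respond to the recent past. They are harder to forecast than linear models, because each future innovation is fed back through a non-linear map. We consider the model

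$$X_t=m(X_{t-1})+\sigma(X_{t-1})\epsilon_t,\qquad t\ge1;\tag{1}$$

the innovations are i.i.d. and independent of $X_0$, with mean 0, variance 1, distribution function $F$ and density $f$. The functions $m$, $\sigma$ and $F$ are unknown. From $X_0,\dots,X_T$ we wish to estimate the conditional distribution of $X_{T+k}$.

Bootstrap prediction for linear models was developed by Thombs and Schucany (1990) and Pascual et al. (2004). Pan and Politis (2016) treated one-step ahead prediction of non-linear and non-parametric models, and Wu and Politis (2023) treated longer horizons in the parametric case. For model (1), the main consistency result is Theorem 3.1 of Politis and Wu (2023), which justifies their quantile prediction interval (QPI). This is the theorem we reprove. Their Theorems 3.2 and 3.3 concern a second algorithm, a double bootstrap for pertinent intervals, and are not treated here.

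The existing proof is written out for $k=2$. It expresses both predictive distributions as nested expectations. It then compares them using a uniform law of large numbers and a bound on the largest residual error. It also relies on three outside results:

- geometric ergodicity, from Franke et al. (2004);
- consistency of the estimators on expanding intervals and of the residual distribution, from Franke et al. (2002a);
- a comparison of fitted and predictive residuals, from Pan and Politis (2016).

Wu (2026) uses the same nested-expectation argument for neural network estimators.

We instead drive the true and bootstrap futures with the same uniform random variables. The two paths stay close for $k$ steps if the estimators are accurate on *fixed* compact sets and the residuals are accurate *on average*. Both facts follow from one estimate, which compares kernel sums with the transition density averaged along the observed path. This average need not be shown to converge, since it cancels from the ratio that defines the estimator. None of the three outside results is needed. Beyond elementary probability, we use only Rosenthal's inequality for martingales.

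The tools have earlier sources. Quantile coupling in bootstrap theory goes back to Bickel and Freedman (1981), and Franke et al. (2002a,b) use couplings for the autoregressive bootstrap. Martingale methods for kernel autoregression appear in Duflo (1997) and Senoussi (2000). The work closest to our lemmas is Hilgert and Portier (2009), on recursive estimators in the homoscedastic model. They too bound the denominator through visits to a compact set, and the tails through the largest innovation. They need a lower bound on the tails of $f$, which we avoid by counting the observations in sparse regions.

Section 2 recalls the algorithm, Section 3 states the results, and Section 4 concludes. The proofs are collected in Appendix A.

## 2 The forward bootstrap with local constant estimators

Let $K$ be a kernel and $h$ a bandwidth, and put $w_t(x)=K((x-X_{t-1})/h)$. For numbers $y_1,\dots,y_T$ and $j\in\{0,\dots,T\}$, define

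$$S_h^j[y_t](x)=\frac{\sum_{t\ne j}w_t(x)\,y_t}{\sum_{t\ne j}w_t(x)};$$

here $t$ runs over $1,\dots,T$, and $0/0=0$. Thus $j=0$ uses all the data, while $j\ge1$ deletes the pair $(X_{j-1},X_j)$. With bandwidths $h_1$ and $h_2$, possibly equal, set

$$\widetilde m^j=S^j_{h_1}[X_t],\qquad \widetilde\sigma^j=\Big(S^j_{h_2}\big[(X_t-\widetilde m^j(X_{t-1}))^2\big]\Big)^{1/2}.$$

The square root is missing from the formula displayed by Politis and Wu (2023), but is needed to estimate $\sigma$ rather than $\sigma^2$.

Let $\widehat m^j$ and $\widehat\sigma^j$ be these estimators truncated to $[-C_m,C_m]$ and $[c_\sigma,C_\sigma]$, respectively. Write $\widehat m=\widehat m^0$ and $\widehat\sigma=\widehat\sigma^0$. The residuals are

$$\hat\epsilon_t=\frac{X_t-\widehat m^j(X_{t-1})}{\widehat\sigma^j(X_{t-1})},\qquad t=1,\dots,T,\tag{2}$$

with $j=0$ for *fitted* residuals and $j=t$ for *predictive* residuals.

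**Algorithm 1** (Politis and Wu, 2023, Algorithms 1 and 2).

- **Step 1.** Compute either type of residuals and their mean $\bar\epsilon$. Let $\widehat F$ be the empirical distribution function of the $\hat\epsilon_t-\bar\epsilon$.
- **Step 2.** Draw $e_1^*,\dots,e_k^*$ independently from $\widehat F$. Starting at $X_T^*=X_T$, set
$$X^*_{T+i}=\widehat m(X^*_{T+i-1})+\widehat\sigma(X^*_{T+i-1})\,e_i^*,\qquad i=1,\dots,k.$$
- **Step 3.** Use the distribution of $X^*_{T+k}$ given the data, evaluated in practice by simulation. Its median and mean are the $L_1$ and $L_2$ predictors. Its $\alpha/2$ and $1-\alpha/2$ quantiles are the endpoints of the QPI.

We write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given $X_0,\dots,X_T$.

## 3 Asymptotic properties

We work under the following conditions.

- **C1** $|m(x)|+\sigma(x)\mathbb E|\epsilon_1|\le c_1+c_2|x|$ for all $x$, where $c_2<1$.
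- **C2** $m$ and $\sigma$ are Lipschitz, and $\sigma\ge c_3>0$.
- **C3** $f$ is positive, bounded and Lipschitz, and $\epsilon_1$ has moments of all orders.
- **C4** $K$ is a compactly supported probability density with bounded derivative.

**Remark.** Assumptions A1–A8 of Politis and Wu (2023) imply C1–C4. Indeed, C1 is A1, C2 is contained in A2, A4 and A5, and C4 is contained in A8. Condition C3 follows from A3, A7 and the moment bound in A5, since $\sigma\ge c_3$. We do not use their contraction condition A6, second derivatives, or the symmetry of $K$.

Politis and Wu leave the tuning parameters informal. Their bandwidth has the optimal rate $T^{-1/5}$ or under-smooths, and their truncation levels are sufficiently large or small. We make this precise as follows.

- **T1** The bandwidths are non-random, and $T^{\delta-1}\le h_1,h_2\le T^{-\delta}$ for some $\delta>0$ and all large $T$.
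- **T2** $c_\sigma\in(0,c_3]$ is fixed. The levels $C_m\ge0$ and $C_\sigma\ge c_\sigma$ may depend on $T$ and on the data. For each $R$, with probability tending to 1, $|m|\le C_m$ and $\sigma\le C_\sigma$ on $[-R,R]$.

T1 allows every rate $T^{-\beta}$ with $0<\beta<1$. T2 says that truncation does not cut off the true functions. It allows constant levels when $m$ and $\sigma$ are bounded, and levels diverging at any speed in general. All results below assume C1–C4, T1 and T2.

### 3.1 On the estimators and residuals

The transition density of (1) and its average along the sample are

$$p(z,x)=\frac1{\sigma(z)}f\Big(\frac{x-m(z)}{\sigma(z)}\Big),\qquad q_T(x)=\frac1T\sum_{t=2}^Tp(X_{t-2},x).$$

Put $a=\delta/15$, and let $h$ denote either bandwidth. Our basic estimate is the following.

**Lemma 3.1.** *With probability tending to 1,*

$$\Big|\frac1{Th}\sum_{t\ne j}w_t(x)\,\epsilon_t^i-q_T(x)\,\mathbb E\epsilon_1^i\Big|\le T^{-3a}\tag{3}$$

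*simultaneously for $i\in\{0,1,2\}$, $0\le j\le T$ and $|x|\le T$.*

This is informative wherever $q_T$ is much larger than the error, so we define

$$G_T=\{x:\ |x|\le T^a,\ q_T(x)\ge T^{-2a}\}.$$

On $G_T$, each normalized sum in (3) equals $q_T(x)(\mathbb E\epsilon_1^i+O(T^{-a}))$. Taking ratios cancels $q_T(x)$. Hence, with probability tending to 1,

$$S_h^j[\epsilon_t](x)=O(T^{-a}),\qquad S_h^j[\epsilon_t^2](x)=1+O(T^{-a}),\tag{4}$$

uniformly in $j$ and $x\in G_T$. The next lemma shows that $G_T$ is large.

**Lemma 3.2.** *(i) For every $R$, $\mathbb P([-R,R]\subset G_T)\to1$. (ii) The proportion of $t\in\{1,\dots,T\}$ with $X_{t-1}\notin G_T$ is $O_p(T^{-a})$.*

Together, (4) and Lemma 3.2 give the two facts that the coupling requires.

**Lemma 3.3.** *For every $R$, and for both types of residuals,*

$$\Delta_R:=\max_{0\le j\le T}\ \sup_{|x|\le R}\big(|\widehat m^j(x)-m(x)|+|\widehat\sigma^j(x)-\sigma(x)|\big)\overset p\to0,\qquad \frac1T\sum_{t=1}^T|\hat\epsilon_t-\epsilon_t|\overset p\to0.$$

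### 3.2 On the predictive distribution

**Theorem 3.1.** *For every $k\ge1$, with fitted or predictive residuals,*

$$\rho_T:=\sup_{x\in\mathbb R}\big|\mathbb P^*(X^*_{T+k}\le x)-\mathbb P(X_{T+k}\le x\mid X_T)\big|\overset p\to0.$$

Restricting the supremum to $|x|\le c_T$, for any sequence $c_T$, gives Theorem 3.1 of Politis and Wu (2023). The proof also applies if the residuals are not centered. For the output of Algorithm 1 we obtain the following.

**Corollary 3.1.** *The coverage of the QPI, given the data, tends to $1-\alpha$ in probability. The $L_1$ predictor differs from the conditional median of $X_{T+k}$ by $o_p(1)$. If $C_m$ is a constant, the $L_2$ predictor differs from the conditional mean by $o_p(1)$.*

## 4 Conclusions

Consistency of the forward bootstrap at a fixed horizon needs only locally uniform accuracy of the fitted functions and average accuracy of the residuals. For local constant estimators, both follow from the single estimate (3), which also covers the delete-one estimators. The coupling uses nothing else about the estimators, so Theorem 3.1 extends to any method that satisfies the conclusions of Lemma 3.3.

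## Appendix A: Proofs

Below, $C$ denotes constants that do not depend on $T$, $t$, $j$, $x$ or $R$. After rescaling $K$ and the bandwidths, and decreasing $\delta$ if necessary, we take $K$ to vanish outside $[-1,1]$. All our claims are in probability, so it suffices to prove them conditionally on $|X_0|\le b$ for each large $b$. We may therefore assume that $X_0$ is bounded.

We record three elementary facts. First, by C2 and C3, $p(z,x)$ is positive, continuous and bounded by a constant $D$. It is Lipschitz in $x$ uniformly in $z$, so $q_T$ is Lipschitz with the same constant.

Second, choose $r>1$ so close to 1 that $\theta=\|\epsilon_1\|_r/\|\epsilon_1\|_1$ satisfies $\theta c_2<1$. By C1, $\|m(x)+\sigma(x)\epsilon_1\|_r\le\theta(c_1+c_2|x|)$. Hence $\|X_t\|_r\le\theta c_1+\theta c_2\|X_{t-1}\|_r$, and

$$\sup_t\mathbb E|X_t|^r<\infty.\tag{5}$$

Third, $V_T=1+\max_{t\le T}|\epsilon_t|$ satisfies $\mathbb EV_T^s\le C_sT$ for every $s\ge1$. Hence

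$$V_T=O_p(T^\gamma)\ \text{ for every }\gamma>0,\qquad\text{and in particular } hV_T\overset p\to0.\tag{6}$$

We also use Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12). If $d_1,\dots,d_n$ are martingale differences for a filtration $(\mathcal G_l)$ and $s\ge2$, then

$$\mathbb E\Big|\sum_l d_l\Big|^s\le C_s\Big\{\mathbb E\Big(\sum_l\mathbb E[d_l^2\mid\mathcal G_{l-1}]\Big)^{s/2}+\sum_l\mathbb E|d_l|^s\Big\}.$$

**Proof of Lemma 3.1.** Fix $i$. Let $\mathcal F_t$ be generated by $X_0,\dots,X_t$, and put

$$\xi_t(x)=w_t(x)\epsilon_t^i,\qquad Z(x)=\frac1{Th}\sum_{t=2}^T\big(\xi_t(x)-\mathbb E[\xi_t(x)\mid\mathcal F_{t-2}]\big).$$

Given $\mathcal F_{t-2}$, the variable $X_{t-1}$ has density $p(X_{t-2},\cdot)\le D$, and $\epsilon_t$ is independent of it. Therefore $\mathbb E[|\xi_t(x)|^s\mid\mathcal F_{t-2}]\le C_sh$ for every $s\ge2$, and

$$\frac1{Th}\sum_{t=2}^T\mathbb E[\xi_t(x)\mid\mathcal F_{t-2}]=\mathbb E\epsilon_1^i\int K(u)\,q_T(x-hu)\,du=q_T(x)\,\mathbb E\epsilon_1^i+O(h).\tag{7}$$

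The terms of $Z(x)$ with even $t$ are martingale differences, and so are those with odd $t$. Rosenthal's inequality, applied to each group, gives

$$\mathbb E|Z(x)|^s\le C_s(Th)^{-s}\big\{(Th)^{s/2}+Th\big\}\le 2C_sT^{-\delta s/2}.$$

The function $hZ'(x)$ is $Z(x)$ with $K'$ in place of $K$, so it obeys a bound of the same form. Take $s=8/\delta$. By the fundamental theorem of calculus and Hölder's inequality,

$$\mathbb E\sup_{|x|\le T}|Z(x)|^s\le\mathbb E|Z(0)|^s+s\int_{-T}^T\mathbb E\big[|Z(x)|^{s-1}|Z'(x)|\big]dx\le C\,\frac Th\,T^{-4}\le CT^{-2}.$$

Thus $\sup_{|x|\le T}|Z(x)|=O_p(T^{-\delta/4})$.

Adding the term $t=1$ and deleting the term $t=j$ changes the normalized sum by at most $CV_T^2/(Th)$, which is $O_p(T^{-\delta/2})$ by (6). The error in (7) is $O(T^{-\delta})$. Since $3a<\delta/4$, (3) follows. ∎

**Proof of Lemma 3.2.** (i) By (5) and Markov's inequality, with probability at least $1-C/b$, at least half of $X_0,\dots,X_{T-2}$ lie in $[-b,b]$. In that case

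$$\inf_{|x|\le R}q_T(x)\ge\tfrac14\min_{|z|\le b,\ |x|\le R}p(z,x)>0.$$

This lower bound does not depend on $T$. Let $T\to\infty$ and then $b\to\infty$.

(ii) By (5), the proportion of $t$ with $|X_{t-1}|>T^a$ is $O_p(T^{-a})$. It remains to count those $t$ with $|X_{t-1}|\le T^a$ and $q_T(X_{t-1})<T^{-2a}$. Put

$$\widehat q(x)=\frac1{Th}\sum_{t=1}^Tw_t(x),\qquad B=\{x:\ |x|\le2T^a,\ \widehat q(x)\le2T^{-2a}\}.$$

Suppose that (3) holds and $T$ is large. For each such $t$, on the support of $w_t$ we have

$$\widehat q\le T^{-2a}+Ch+T^{-3a}\le2T^{-2a}.$$

So the probability density $w_t/h$ is supported in $B$, and this index contributes $1/T$ to $\int_B\widehat q$. The proportion of such indices is therefore at most $\int_B\widehat q\le8T^{-a}$. ∎

**Proof of Lemma 3.3.** If $|X_{t-1}-x|\le h_1$, then $|X_t-m(x)-\sigma(x)\epsilon_t|\le Ch_1V_T$ by C2. Averaging gives, wherever the denominator of $\widetilde m^j$ is non-zero,

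$$\big|\widetilde m^j(x)-m(x)-\sigma(x)S^j_{h_1}[\epsilon_t](x)\big|\le Ch_1V_T.\tag{8}$$

By (4), (6) and Lemma 3.2(i), $\widetilde m^j\to m$ in probability, uniformly in $j$ and on compact sets.

Apply this on $[-R-1,R+1]$, and use C2 and (6) again. We get

$$X_t-\widetilde m^j(X_{t-1})=\sigma(x)\epsilon_t+o_p(1),$$

uniformly over $j$, $|x|\le R$ and those $t$ with $|X_{t-1}-x|\le h_2$. The triangle inequality in weighted $\ell^2$ and (4) now give

$$\widetilde\sigma^j(x)=\sigma(x)\big(S^j_{h_2}[\epsilon_t^2](x)\big)^{1/2}+o_p(1)=\sigma(x)+o_p(1),$$

uniformly in $j$ and $|x|\le R$. Truncation to an interval containing the true value cannot increase the error. Hence $\Delta_R\overset p\to0$ by T2.

We turn to the residuals. Both $m$ and $\sigma$ grow at most linearly, and $|S_{h_1}^j[\epsilon_t]|\le V_T$ everywhere. So (4), (6) and (8) show that, with probability tending to 1,

$$|\widehat m^j(x)|\le|\widetilde m^j(x)|\le C(1+|x|)\big(1+V_T\mathbf 1\{x\notin G_T\}\big)\quad\text{for all }x\text{ and }j.\tag{9}$$

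This includes points where the denominator vanishes, since there $\widetilde m^j=0$.

In (2) we have $\widehat\sigma^j\ge c_\sigma$. Using $\Delta_R$ when $|X_{t-1}|\le R$, and (9) otherwise, we obtain

$$\begin{aligned}\frac1T\sum_t|\hat\epsilon_t-\epsilon_t|\le{}&\frac{\Delta_R}{c_\sigma T}\sum_t(1+|\epsilon_t|)+\frac CT\sum_t(1+|X_{t-1}|)(1+|\epsilon_t|)\mathbf 1\{|X_{t-1}|>R\}\\&+\frac{CV_T}T\sum_t(1+|X_{t-1}|)\mathbf 1\{X_{t-1}\notin G_T\}.\end{aligned}$$

The first term is $o_p(1)$. The second has expectation at most $CR^{1-r}$, by (5) and the independence of $\epsilon_t$ and $X_{t-1}$. By Hölder's inequality, (5) and Lemma 3.2(ii), the third is $V_T\,O_p(T^{-a(1-1/r)})$, which is $o_p(1)$ by (6). Let $T\to\infty$ and then $R\to\infty$. ∎

**Proof of Theorem 3.1.** Let $F_T$ be the empirical distribution function of $\epsilon_1,\dots,\epsilon_T$. Then

$$\int|\widehat F-F|\le\frac1T\sum_t|\hat\epsilon_t-\epsilon_t|+|\bar\epsilon|+\int|F_T-F|\overset p\to0.\tag{10}$$

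The first two terms tend to 0 by Lemma 3.3 and the law of large numbers. The last tends to 0 in mean by dominated convergence, since $\mathbb E|F_T-F|\le\min\{T^{-1/2},\,2F(1-F)\}$ pointwise and $\int F(1-F)\le\mathbb E|\epsilon_1|$.

Take independent uniform variables $U_1,\dots,U_k$ on $(0,1)$, independent of the data. Put $e_i=F^{-1}(U_i)$ and $e_i^*=\widehat F^{-1}(U_i)$. Both $\mathbb E^*|e_i^*-e_i|$ and $\int|\widehat F-F|$ equal the area between the graphs of $\widehat F$ and $F$. By (10), $e_i^*-e_i\overset p\to0$ under the joint law of the data and the $U_i$.

Starting from $Y_0=Y_0^*=X_T$, define

$$Y_i=m(Y_{i-1})+\sigma(Y_{i-1})e_i,\qquad Y_i^*=\widehat m(Y_{i-1}^*)+\widehat\sigma(Y_{i-1}^*)e_i^*.$$

Given the data, $Y_k$ and $Y_k^*$ have the two distributions compared in the theorem. Unconditionally, $Y_i$ is distributed as $X_{T+i}$, so it is $O_p(1)$ by (5).

We show by induction that $Y_i^*-Y_i\overset p\to0$. If this holds for $i-1$, then $Y^*_{i-1}=O_p(1)$. On the event $|Y^*_{i-1}|\le R$, C2 gives

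$$|Y_i^*-Y_i|\le\big(\Delta_R+C|Y^*_{i-1}-Y_{i-1}|\big)(1+|e_i^*|)+\sigma(Y_{i-1})|e_i^*-e_i|.$$

The right side is $o_p(1)$ by Lemma 3.3. Letting $R\to\infty$ completes the induction.

Finally, given the data, $Y_k$ has density $\mathbb E^*p(Y_{k-1},\cdot)\le D$. Hence, for every $\eta>0$,

$$\rho_T\le D\eta+\mathbb P^*(|Y_k^*-Y_k|>\eta).$$

Taking expectations gives $\limsup_T\mathbb E\rho_T\le D\eta$. Since $\eta$ is arbitrary, $\rho_T\overset p\to0$. ∎

**Proof of Corollary 3.1.** Let $H$ be the conditional distribution function of $X_{T+k}$, and let $Q^*_\beta$ be the bootstrap $\beta$-quantile. Since $H$ is continuous, $|H(Q^*_\beta)-\beta|\le\rho_T$. So the coverage of the QPI is within $2\rho_T$ of $1-\alpha$.

The $k$-step transition density is positive, and jointly continuous by bounded convergence. It is therefore bounded away from 0 on compact sets. Since $X_T$ and $H^{-1}(1/2)$ are $O_p(1)$, it follows that $Q^*_{1/2}-H^{-1}(1/2)\overset p\to0$.

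Both $F$ and $\widehat F$ have mean 0, so the two conditional means differ by $\mathbb E^*[\widehat m(Y^*_{k-1})-m(Y_{k-1})]$. The integrand is $o_p(1)$ by Lemma 3.3 and the induction above. If $C_m$ is a constant, the integrand is also bounded by $2C_m$, and the last claim follows by bounded convergence. ∎
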